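\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Align}{\textsc{Align}}
\newcommand{\Track}{\textsc{Track}}

\begin{document}

\title{Minimax Regret Exponents for Interference Constrained\\ Analog Beam Alignment in Time-Varying Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station with $M$ phase shifters must maximize the signal strength at one user while limiting the interference at $J$ others. The channels are unknown and change over time. In each slot the base station sees a noisy signal strength and a noisy report of the worst interference. The existing guarantee for this problem assumes that both functions have small norm in a reproducing kernel Hilbert space. In this paper, we drop that assumption and determine the minimax regret exponents of the physical model. We give an algorithm whose dynamic regret and constraint violation over $T$ slots are at most $\min\{S^{1/6}T^{5/6},\,T^{5/6}+B_\Delta^{1/9}T^{8/9}\}$, up to a factor $\mathrm{poly}(M,J)\,T^{\delta}$ for any fixed $\delta>0$. Here $S$ is the number of stationary stretches and $B_\Delta$ is the total variation of the two functions, and the algorithm knows neither. We prove that all these exponents are optimal once $M$ and $J$ exceed a multiple of $\log^2T$. Every guarantee with a smaller stationary exponent, including those obtained from kernels, therefore has a constant that is exponential in the array size. Finally, we show that order $\log T$ bits of phase resolution are necessary and sufficient for these rates.
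\end{abstract}

\section{Introduction}

A millimeter wave base station overcomes path loss by steering a large array, often through a single radio-frequency chain and a bank of phase shifters. The beam has to be found from noisy signal strength reports, it has to follow a changing channel, and it must not disturb other users. Deng, Zhou, Ghosh, Gupta and Shroff \cite{deng} turned these requirements into an online problem: maximize $|H_tx|$ subject to $\max_j(|H_{t,j}x|-\xi_j)\le0$, with one noisy value of the objective and one of the constraint per slot. They asked whether this can be done with few samples. Their answer, regret and violation of order $T^{3/4}$, assumes that both functions have bounded norm in a reproducing kernel Hilbert space (RKHS).

That assumption hides three difficulties. \textbf{(I) Array size.} The standard bound on the information gain of the squared exponential kernel is exponential in the dimension, which here is the number of antennas. Both functions also have kinks, so nothing controls their RKHS norms as the codebook is refined. \textbf{(II) Anonymous interference reports.} The maximum does not say which user attained it, and a user who does not attain it is invisible. The maximum is convex in $x$, but phase shifters reach only a torus, so convex bandit methods do not apply. \textbf{(III) Time variation.} The evidence that separates one user from another can be much weaker than the interference itself, and a very small drift can conceal it.

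This leaves the following question: \textit{If the regret may depend only polynomially on the numbers of antennas and users, can the optimal interference-constrained beam be learned at all, and what is the best possible rate?}

We show that it can, and that accuracy $\epsilon$ in a static channel costs about $\epsilon^{-6}$ slots. The exponent has a simple origin. A learner that loses at most $\epsilon$ per slot can move its phases only about $\epsilon$ away from a candidate beam. To learn the dominant user to accuracy $\epsilon$, it must measure the \emph{curvature} of the interference to accuracy $\epsilon$ in that neighborhood. This is a signal of size $\epsilon^3$. Our contributions are as follows.

\textbf{1) Algorithm Design:} We propose an optimistic algorithm that records the value, gradient and Hessian of the interference wherever its prediction was too low. These data do not always determine a channel, and the algorithm never learns which records belong to the same user. Our main technical lemma shows that the prediction can nevertheless fail only a few times. Randomized restart tests remove the need to know how the channel varies.

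\textbf{2) Theoretical Results:} We prove upper and lower bounds with matching exponents: $S^{1/6}T^{5/6}$ for $S$ stationary stretches, and $T^{5/6}+B_\Delta^{1/9}T^{8/9}$ for variation $B_\Delta$. The second rate is worse than the $B_\Delta^{1/7}T^{6/7}$ that the usual blocking argument would suggest. In our hard instance the optimal beam never moves, and the drift only serves to hide it behind a parity learning problem. We also show that phase shifters of fixed resolution force linear regret or violation.

\section{Related Work}

\subsection{Beam Alignment}
Bandit algorithms for beam alignment have used unimodality \cite{hashemi}, correlation between nearby beams \cite{wu}, and per-user feedback in multi-user systems \cite{ozy}. Qin et al.\ \cite{qin} work directly with a sparse multipath model and obtain $T^{2/3}$ regret in a static channel under identifiability conditions. They have no interference constraint. Noam and Goldsmith \cite{noam} learn the null space of one protected receiver from energy measurements. The closest work is \cite{deng}, whose feedback model, benchmark and performance measures we keep.

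With a single channel, the problem is related to bandit phase retrieval \cite{lattimore} and ridge bandits \cite{rajaraman}. On the Euclidean ball, phase retrieval has regret $\sqrt T$ times a polynomial in the dimension, up to logarithms. The same is true of convex losses on convex sets \cite{agarwal}. Our lower bound shows that this fails for a maximum of moduli on the torus. We know of no earlier bound for the problem of \cite{deng} that is sublinear in $T$ and polynomial in $M$ and $J$.

\subsection{Non-stationary bandits}
Under a variation budget, optimal rates are known for finitely many arms \cite{besbes} and for linear and kernelized rewards \cite{hong,iwazaki,cai}. In each of these cases, with variation in the supremum norm, a stationary rate $T^{1-1/p}$ becomes $B_\Delta^{1/(p+1)}T^{p/(p+1)}$. Our problem has $p=6$ and does not follow this rule. Unknown constraints are treated in \cite{zhouji} for stationary kernelized bandits and in \cite{salem} for finitely many changing arms. Those bounds depend on the information gain or the number of arms.

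We borrow several tools. The restart rule adapts the randomized multi-scale tests of Auer et al.\ \cite{auer} and of Wei and Luo \cite{wei}, a direction suggested in \cite{deng}. Counting the failures of optimism, and bounding them by a determinant, follows the eluder dimension analysis \cite{russo}. The reward is estimated on a barycentric spanner \cite{awerbuch}. The orthogonality argument in our last lower bound comes from the study of parity learning with statistical queries or limited communication \cite{blum,steinhardt}.

\section{Problem Statement}

The transmitter has $M\ge2$ antennas. A phase vector $\theta\in\mathbb R^M$ gives the beam $x(\theta)=(e^{\ii\theta_1},\dots,e^{\ii\theta_M})^\top$, and we regard functions of $x$ also as functions of $\theta$. With $q$-bit phase shifters, the codebook consists of the beams whose phases are multiples of $2\pi2^{-q}$. We allow $q=\infty$, meaning all phases.

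In slot $t$ the served user has channel $H_t$ and the protected users have channels $H_{t,1},\dots,H_{t,J}$. These are complex row vectors, each a sum over any number of paths. They are unknown and are fixed before play begins. The thresholds $\xi_1,\dots,\xi_J\in(0,1]$ are known, and $\xi_{\min}$ is the smallest. Put
\[
f_t(x)=|H_tx|,\qquad g_t(x)=\max_{1\le j\le J}\big(|H_{t,j}x|-\xi_j\big).
\]
The transmitter selects $x_t$ from the codebook and observes only $r_t=f_t(x_t)+n_t$ and $c_t=g_t(x_t)+n'_t$. All noise variables are independent standard Gaussians.

A \emph{policy} $\pi$ is a distribution on phase vectors, and $\pi f$ denotes the mean of $f$ under $\pi$. Let $\OPT(f,g)=\max\{\pi f:\pi g\le0\}$ and $\OPT_t=\OPT(f_t,g_t)$. As in \cite{deng}, the dynamic regret and the constraint violation are
\[
R(T)=\sum_{t=1}^T\big(\OPT_t-f_t(x_t)\big),\qquad V(T)=\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+ .
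\]
The benchmark may use all phases, which only strengthens the upper bound. In our lower bounds a single one-bit beam is optimal, so they also hold against the best policy on the codebook.

\section{Constrained Non-stationary Bandit Model without a Kernel}

\subsection{Preliminaries}

\begin{assumption}[Boundedness]\label{a:bound}
Every channel satisfies $\|H\|_1\le1$. Equivalently, no beam produces a signal strength above one.
\end{assumption}

\begin{assumption}[Slater Condition]\label{a:slater}
For a known $\tau\in(0,1]$ and every $t$, some policy has $\pi g_t\le-\tau$.
\end{assumption}

\textbf{Time variation:} Let $S$ be one plus the number of $t$ with $(f_{t+1},g_{t+1})\ne(f_t,g_t)$, and let
\[
B_\Delta=\sum_{t=1}^{T-1}\max\big\{\|f_{t+1}-f_t\|_\infty,\ \|g_{t+1}-g_t\|_\infty\big\},
\]
where the norms are taken over all phases. The algorithm is given neither quantity.

\textbf{Pieces and models:} A \emph{piece} is a function $\phi=|Hx|-\xi$ with $\|H\|_1\le1$ and $\xi\in\{\xi_1,\dots,\xi_J\}$. A \emph{model} is a function $\max_j(|H_jx|-\xi_j)$ with all $\|H_j\|_1\le1$. Pieces, models and rewards are $1$-Lipschitz in $\theta$ for the maximum norm. Every model is at least $-\xi_{\min}$, and two models differ by at most one.

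We use two facts about policies. First, some optimal policy has at most two atoms. Indeed, the pairs $(\pi f,\pi g)$ form the convex hull of a compact planar set, and an optimal pair lies on its boundary. Second, under Assumption~\ref{a:slater}, for $\kappa\ge0$,
\begin{equation}\label{eq:slater}
\pi g\le\kappa\quad\Longrightarrow\quad \pi f\le\OPT(f,g)+\kappa/\tau .
\end{equation}
To see this, mix $\pi$ with the Slater policy, giving the latter weight $\kappa/(\kappa+\tau)$.

\textbf{Parameters:} Logarithms are natural unless a base is shown. Fix $\delta\in(0,1)$ and set
\[
\beta=\delta/6,\quad G=T^\beta,\quad m=\lceil2/\beta\rceil,\quad K=\lceil4\log T\rceil,\quad N(\eta)=\lceil G/\eta^2\rceil,\quad \alpha(W)=\tau^{-1}G^3W^{-1/6}.
\]
To \emph{measure a quantity to accuracy $\eta$} is to average $N(\eta)$ observations of it. Let $\mathcal D=\{e_k\}\cup\{e_k+e_l:k<l\}$, where the $e_k$ are the coordinate vectors of $\mathbb R^M$.

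\begin{definition}
A \emph{record of level $u$} consists of a base point $\vartheta$, a number $y$, a vector $\gamma$ and a matrix $\Sigma$. Write $\zeta=u/G$. A piece $\phi=|Hx|-\xi$ \emph{fits} the record if $Hx(\vartheta)\ne0$ and, entry by entry,
\[
|\phi(\vartheta)-y|\le\zeta,\qquad|\nabla\phi(\vartheta)-\gamma|\le\zeta^2,\qquad|\nabla^2\phi(\vartheta)-\Sigma|\le\zeta .
\]
A model fits the record if at least one of its pieces does. A \emph{notebook} is a list of records.
\end{definition}

\subsection{Algorithm}

To play a policy, we draw a phase vector from it and round it to the codebook. The first routine learns a nearly static channel in $W$ slots. It returns a policy $\hat\pi$ and an estimate $\hat U$ of the optimal value.

\medskip
\noindent\textbf{Algorithm 1: $\Align(W)$.} Let $v$ be the power of two in $[G^2W^{-1/6},2G^2W^{-1/6})$. Start with $K$ empty notebooks.
\begin{enumerate}
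\item \emph{Reward.} Take a basis $(P_i)$ of the real span of the functions $|Hx|^2$, which has dimension at most $M^2$. Choose equally many points $(\theta^j)$ that maximize $|\det(P_i(\theta^j))|$. Measure the reward at each of them to accuracy $v^2/(4M^2)$. Choose $\hat f=|\hat Hx|$, with $\|\hat H\|_1\le1$, that matches all these measurements to that accuracy.
\item \emph{Optimism.} Choose a notebook, a model $\tilde g$ that fits all its records, and a policy $\pi$ with at most two atoms and $\pi\tilde g\le0$, so as to maximize $\pi\hat f$. Let $\theta_{(i)}$ be the atoms and $p_i$ their weights.
\item \emph{Test.} For $w=1,\frac12,\dots,v$, play $\pi$ for $N(w)$ slots. For each atom $i$, average $\ind\{\text{atom $i$ is drawn}\}(c_t-\tilde g(\theta_{(i)}))$ over these slots. As soon as such an average is at least $5w$, go to Step 4 with this $i$ and $w$. If that never happens, play $\pi$ in all remaining slots and return $(\hat\pi,\hat U)=(\pi,\pi\hat f)$.
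\item \emph{Probe.} Let $u$ be the power of two in $[w/p_i,2w/p_i)$ and let $\zeta=u/G$. Draw $\vartheta$ uniformly from $\theta_{(i)}+[-u/4,u/4]^M$. Measure the interference to accuracy $\zeta^3/G$ at each point $\vartheta+j\zeta d$, for $0\le j\le m$ and $d\in\mathcal D$. To do so, play $\pi$ with atom $i$ moved to that point until the point has been drawn often enough.
\item \emph{Record.} Let $y$ be the measurement at $\vartheta$. Along each $d$, interpolate the $m+1$ measurements by a polynomial of degree at most $m$, and take its first two derivatives at $\vartheta$. These give $\gamma$ and, by polarization, $\Sigma$. Add this level-$u$ record to the notebook chosen in Step 2, and return to Step 2.
\end{enumerate}
If $v>1/2$, if a step cannot be carried out, or if the slots run out early, the routine plays a fixed beam in any remaining slots and returns that beam with $\hat U=0$.
\medskip

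A record can be wrong if its base point lies near a kink of the maximum. This is why there are several notebooks: optimism needs only one of them to be free of errors.

The second routine follows a changing channel. Put $L=\lceil\log_2T\rceil+1$ and $\alpha_k=\alpha(2^k)$.

\medskip
\noindent\textbf{Algorithm 2: $\Track$.} Time is divided into epochs, and each epoch into phases $n=0,1,2,\dots$.
\begin{enumerate}
\item Phase $n$ has $2^n$ frames of $L$ slots. \emph{Lane} $k\in\{0,\dots,L-1\}$ consists of slot $k$ of each frame. The phase starts with an incumbent policy and a value $U_n$. In phase $0$ these are any beam and $U_0=0$.
\item For each $k\le n$, cut the frames into consecutive groups of $2^k$. The lane-$k$ slots of a group form a \emph{block}. Each such block is \emph{active} independently with probability $2^{(k-n)/6}$. Run a fresh copy of $\Align(2^k)$ in each active block. Play the incumbent in all other slots.
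\item Start a new epoch as soon as a run in some lane $k$ returns $\hat U>U_n+3\alpha_k$ (Test 1), or one of the sums $\sum(U_n-r_t)$ and $\sum c_t$ over the current phase exceeds $G\alpha_n2^n$ (Test 2).
\item Otherwise, the single run in lane $n$ supplies the incumbent and the value for phase $n+1$.
\end{enumerate}

\section{Performance Analysis}

We first state the guarantee for $\Track$. All proofs are in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:upper}
For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Suppose that Assumptions~\ref{a:bound} and~\ref{a:slater} hold, that $T\ge(2MJ)^{C_\delta}$, and that $q\ge\frac12\log_2T+2$. Then, with probability at least $1-1/T$, $\Track$ satisfies
\[
\max\{R(T),V(T)\}\le\frac{T^\delta}{\tau}\,\min\Big\{S^{1/6}T^{5/6},\ \ T^{5/6}+B_\Delta^{1/9}T^{8/9}\Big\}.
\]
\end{theorem}

For shorter horizons, both quantities are at most $T\le(2MJ)^{C_\delta}$. The dependence on $M$ and $J$ is thus polynomial for every $T$. The next theorem shows that no exponent can be improved, even with equal thresholds and a constant Slater margin.

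\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $T\ge2$, $1\le q\le\infty$, $\xi_j=1/2$ for all $j$, and $\tau=1/5$. For every algorithm, each statement below holds for some environment that satisfies Assumptions~\ref{a:bound} and~\ref{a:slater}. The algorithm may know $S_0$ and $B$.
\begin{enumerate}
\item[(a)] If $M,J\ge C\log T$ and $S_0\in\{1,\dots,T\}$, then $S\le S_0$ and $\E[R(T)+V(T)]\ge c\,S_0^{1/6}T^{5/6}$.
\item[(b)] If $M,J\ge C\log^2T$ and $0<B\le T$, then $B_\Delta\le B$ and $\E[R(T)+V(T)]\ge c\,B^{1/9}T^{8/9}/\log^3T$.
\item[(c)] If $M,J\ge C\log T$ and $q<\infty$, then $S=1$ and $\E[R(T)+V(T)]\ge c\,2^{-q}\,T$.
\end{enumerate}
\end{theorem}

Letting $\delta$ tend to zero slowly with $T$, we obtain the minimax rates.

\begin{corollary}
Let $C\log^2T\le M,J\le T^{o(1)}$, $q\ge\frac12\log_2T+2$, $\xi_j=1/2$ and $\tau=1/5$. The minimax value of $\max\{\E R(T),\E V(T)\}$ is $S_0^{1/6}T^{5/6+o(1)}$ over environments with $S\le S_0\le T$. It is $(T^{5/6}+B^{1/9}T^{8/9})\,T^{o(1)}$ over environments with $B_\Delta\le B\le T$. One algorithm attains both rates for all $S_0$ and $B$.
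\end{corollary}

\begin{remark}
Take $J=M$ and $T=\lfloor e^{M/C}\rfloor$ in part (a). A guarantee $\Gamma T^a$ for static channels, with fixed $a<5/6$, must then have $\Gamma\ge e^{\Omega(M)}$. In the kernelized bounds of \cite{deng,zhouji}, $\Gamma$ is polynomial in the information gain and the RKHS norms. Hence no choice of kernel keeps all of these polynomial in $M$. By part (c), the rate $T^{5/6+o(1)}$ also needs at least $(\frac16-o(1))\log_2T$ bits per phase. A finer codebook has more arms, yet it is easier to learn in the worst case.
\end{remark}

\begin{remark}
The results concern sample complexity. Step 2 of $\Align$ is a nonconvex problem for which we claim no efficient solver, and $C_\delta$ is large. The lower bounds need $M$ and $J$ to grow with $\log T$, and they use worst-case channels. They do not exclude better rates for channels with very few paths.
\end{remark}

\section{Proofs of Theorems}\label{sec:proofs}

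The main obstacle in the upper bound is that a record identifies neither a user nor a channel. For example, $|x_1+\ii(x_3-x_4)|$ and $|x_2+\ii(x_3-x_4)|$ agree to second order at $\theta=0$. Lemma~\ref{lem:rigid} confines such ambiguity to two antennas, and Lemma~\ref{lem:count} turns this into a bound on the number of records. In the lower bounds, some of the users confine the learner to exponentially many small regions, and the others hide which region is feasible.

\subsection{Proof of the Upper Bounds on $R(T)$ and $V(T)$}

The notation $O(\cdot)$ hides absolute constants. A quantity is \emph{small} if it is at most $(2MJ\log T)^{C'}$, where $C'$ depends only on $\delta$. We choose $C_\delta$ so large that each of the finitely many small quantities below is at most $G^{1/4}$.

We first show that most records are correct. Call $\vartheta$ \emph{regular} for a model $g$ if one piece of $g$ coincides with $g$ on all the segments $\{\vartheta+td:0\le t\le m\zeta\}$, $d\in\mathcal D$.

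\begin{lemma}\label{lem:regular}
Let $u\le1/2$ and let $\vartheta$ be uniform in an axis-parallel cube of side $u/2$. For any fixed model, $\vartheta$ is regular except with probability $12mM^2J^2/G$.
\end{lemma}

\begin{proof}
On a line of direction $d\in\mathcal D$, each $|Hx|^2$ is a trigonometric polynomial of degree at most one in the line parameter. Up to sign, the difference of two pieces is $\sqrt Q-\sqrt{Q'}-c$, for two such polynomials and some $c\ge0$. Put $\Delta=Q-Q'-c^2$. The difference is negative if $\Delta<0$, and otherwise it has the sign of $\Delta^2-4c^2Q'$. Unless they vanish identically, $\Delta$ has at most two zeros per period and $\Delta^2-4c^2Q'$ has at most four. So the line has at most $3J^2$ breakpoints per period, between which the order of all pieces, including ties, is constant.

If no segment from $\vartheta$ contains a breakpoint, then a piece that is maximal at $\vartheta$ stays maximal on all the segments. On each line, the starting points in the cube whose segment contains a breakpoint have length at most $3J^2m\zeta$. The lines of direction $d$ that meet the cube have measure at most $2(u/2)^{M-1}$. By Fubini's theorem, direction $d$ fails with probability at most $12mJ^2/G$. There are at most $M^2$ directions.
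\end{proof}

\begin{lemma}\label{lem:record}
Let $u\le1/2$ and $\eta=\zeta^3/G\ge1/T$. Suppose that $\vartheta$ is regular for $g$, that $g(\vartheta)+\xi_{\min}\ge u$, and that all measurements in Step 4 are within $\eta$ of $g$. Then $g$ fits the resulting record.
\end{lemma}

\begin{proof}
Let $|Hx|-\xi$ be the piece given by regularity. Write $Hx(\vartheta+td)=A+A'e^{\ii t}$, where $|A|+|A'|\le1$ and $|A+A'|\ge u$. For complex $|t|\le u/4$, both $A+A'e^{\ii t}$ and $\bar A+\bar A'e^{-\ii t}$ have modulus in $[u/2,2]$. The square root of their product extends $|Hx(\vartheta+td)|$ analytically to this disc and is bounded by $2$. By Cauchy's estimates, its Taylor polynomial of degree $m$ has error at most $4(4m/G)^{m+1}\le G^{-m/2}\le\eta$ on $[0,m\zeta]$.

The interpolant and the Taylor polynomial of the piece thus differ by at most $2\eta$ at the nodes $0,\zeta,\dots,m\zeta$. Their derivatives of order $j$ at zero differ by at most $c_m\eta/\zeta^j$, where $c_m$ depends only on $m$. The error in the gradient is at most $c_m\zeta^2/G\le\zeta^2$, and the error in the Hessian is at most $2c_m\zeta/G\le\zeta$. The error in the value is at most $\eta\le\zeta$.
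\end{proof}

Next we study what a record says about a channel. Let $\phi=|Hx|-\xi$, and let $\theta$ be a point with $\rho=|Hx(\theta)|>0$. The \emph{local coordinates} of $\phi$ at $\theta$ are
\[
h_k=a_k+\ii b_k=H_ke^{\ii\theta_k}e^{-\ii\arg Hx(\theta)} .
\]
Then $\sum_ka_k=\rho$, $\sum_kb_k=0$ and $|h_k|=|H_k|$. Expanding $|\sum_kh_ke^{\ii t_k}|$ to second order in $t$ gives
\begin{equation}\label{eq:jet}
\nabla\phi(\theta)=-b,\qquad\nabla^2\phi(\theta)=aa^\top/\rho-\mathrm{diag}(a).
\end{equation}
Primes denote the same quantities for a second piece $\phi'$. We call $\phi'$ \emph{tangent} to $\phi$ at $\theta$ if $\rho,\rho'>0$ and their values, gradients and Hessians differ entrywise by at most $2\zeta$, $2\zeta^2$ and $2\zeta$. Two pieces that fit the same record are tangent at its base point.

\begin{lemma}\label{lem:rigid}
Let $\phi'$ be tangent to $\phi$ at $\theta$, and number the antennas so that $|a_1|\ge|a_2|\ge|a_k|$ for all $k\ge3$.
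\begin{enumerate}
\item[(i)] If $|a_1a_2|\ge4\zeta\rho$ (the \emph{curved} case), then $|a'_k-a_k|\le32\zeta$ for all $k\ge3$.
\item[(ii)] Otherwise (the \emph{flat} case), $|a_k|\le4M\zeta$ for all $k\ne1$, and there is an index $j$ such that $|a'_k|\le6M\zeta$ for all $k\ne j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mu_{kl}=a_ka_l/\rho$. By \eqref{eq:jet}, $|\mu'_{kl}-\mu_{kl}|\le2\zeta$ for $k\ne l$.

(i) For $k\ge3$ we have $\mu_{kk}=\mu_{k1}\mu_{k2}/\mu_{12}$, and the same identity holds for $\mu'$. On the segment between these two triples, each factor of the numerator has modulus at most $\frac32|\mu_{12}|$, and the denominator has modulus at least $\frac12|\mu_{12}|$. The three partial derivatives are therefore bounded by $3$, $3$ and $9$, so $|\mu'_{kk}-\mu_{kk}|\le30\zeta$. Now use $a_k=\mu_{kk}-\partial_k^2\phi$.

(ii) Here $|\mu_{kl}|\le4\zeta$ and $|\mu'_{kl}|\le6\zeta$ for all $k\ne l$. Since $\rho\le M|a_1|$, we get $|a_k|=|\mu_{k1}|\rho/|a_1|\le4M\zeta$ for $k\neq1$. The same argument applies to $a'$, with $j$ the index of its largest entry in modulus.
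\end{proof}

The following lemma is the core of the upper bound. It is deterministic, and it does not require the records to be correct.

\begin{lemma}\label{lem:count}
There is a small integer $n_0$ with the following property. Let $T^{-1/6}\le u\le1$, and consider $n$ records of level $u$ with base points $\vartheta_t$ and values $y_t$. Suppose that for each $t$ some model $g^t$ fits records $1,\dots,t-1$ and has $g^t(\vartheta_t)\le y_t-u$. Then $n\le n_0$.
\end{lemma}

\begin{proof}
\emph{Step 1): Extracting a chain.} One piece $\phi=|Hx|-\xi$ of $g^n$ fits at least $(n-1)/J$ of the records. Since $y_t\ge u-\xi_{\min}$, we have $u/2\le\phi+\xi_{\min}\le1$ at their base points. Give each of these records a \emph{type}, computed from $\phi$ at its base point. The type consists of:
\begin{itemize}
\item the indices of the largest and second largest $|a_k|$;
\item whether the point is curved or flat;
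\item the sign of $b_k$ at the first of these two indices;
\item the integer $\lceil\log_2(\phi+\xi_{\min})\rceil$.
\end{itemize}
There are $O(M^2\log T)$ types. Let $D=\lceil60/\beta\rceil+3$. It suffices to show that no type contains $(J+1)^D$ records, so suppose that one does.

In any set of at least $(J+1)^r$ records with $r\ge1$, the model of the last record has a piece that fits at least $(J+1)^{r-1}$ of the earlier ones. Keep that record and that piece, and repeat inside the fitted set. After renumbering, we obtain base points $\vartheta_1,\dots,\vartheta_D$ of one type and pieces $\phi_1,\dots,\phi_D$ such that
\begin{equation}\label{eq:chain}
\phi_t\text{ is tangent to }\phi\text{ at }\vartheta_s\text{ for all }s<t,\qquad\phi_t(\vartheta_t)\le\phi(\vartheta_t)-u/2 .
\end{equation}
Number the antennas so that the two indices of the type are $1$ and $2$. Let $\xi^t$ be the threshold of $\phi_t$.

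\emph{Step 2): Only two antennas matter.} We claim that for each $t\ge3$ there is a vector $H^t$ that agrees with $H$ outside entries $1$ and $2$ and satisfies
\begin{equation}\label{eq:adjacent}
\big\|\,|H^tx|-\xi^t-\phi_t\big\|_\infty=O(M^2\zeta).
\end{equation}
Apply Lemma~\ref{lem:rigid} to $\phi'=\phi_t$ at $\vartheta_1$ and at $\vartheta_2$. Suppose that the type is curved, or that it is flat and $j=1$ at one of these points. At that point, the lemma and \eqref{eq:jet} give $|h'_k-h_k|=O(M\zeta)$ for all $k\ge3$. Multiply the channel of $\phi_t$ by a suitable global phase and replace its entries $k\ge3$ by those of $H$. This gives \eqref{eq:adjacent}.

It remains to exclude the case in which the type is flat and $j\ne1$ at both points. In that case the channel $H'$ of $\phi_t$ satisfies
\[
|H'_1|^2=(a'_1)^2+(b'_1)^2=b_1^2+O(M^2\zeta^2)
\]
at both points. Here we used the finer tolerance on the gradient. Hence $b_1^2$ changes by $O(M^2\zeta^2)$ between $\vartheta_1$ and $\vartheta_2$, and so does $a_1^2=|H_1|^2-b_1^2$. The sign of $b_1$ is fixed by the type. Also $a_1=\rho+O(M^2\zeta)$ is positive at both points, because $\rho\ge u/2=G\zeta/2$. Write $h,\rho$ for the quantities of $\phi$ at $\vartheta_1$, and $\tilde h,\tilde\rho$ for those at $\vartheta_2$. We conclude that
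\[
|\tilde h_1-h_1|=O(M\zeta),\qquad|\tilde\rho-\rho|=O(M^2\zeta).
\]
We have $\tilde h_k=h_kz_k$, where $z_k$ is $e^{\ii(\vartheta_2-\vartheta_1)_k}$ times a unit scalar that does not depend on $k$. Since $\rho\le|h_1|+O(M^2\zeta)$, it follows that $\rho|1-z_1|=O(M^2\zeta)$.

Now let $h',\rho'$ refer to the piece $\phi_2$ at $\vartheta_1$. By Lemma~\ref{lem:rigid}(ii) and \eqref{eq:jet}, for some index $j$ the vector $h'$ is within $O(M^2\zeta)$ of $h-\rho e_1+\rho'e_j$ in $\ell_1$ norm. Therefore
\[
\phi_2(\vartheta_2)+\xi^2=\Big|\sum_kh'_kz_k\Big|=\big|\tilde\rho-\rho z_1+\rho'z_j\big|+O(M^2\zeta)=\rho'+O(M^2\zeta).
\]
So both $\phi_2$ and $\phi$ change by $O(M^2\zeta)$ between $\vartheta_1$ and $\vartheta_2$. They are within $2\zeta$ of each other at $\vartheta_1$. This contradicts the gap $u/2=G\zeta/2$ at $\vartheta_2$ in \eqref{eq:chain}, and the claim follows.

\emph{Step 3): A matrix of rank ten.} For $t\ge3$ put $F_t=\phi+\xi^t$ and
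\[
P_t=|H^tx|^2-F_t^2=\big(|H^tx|-F_t\big)\big(|H^tx|+F_t\big).
\]
Each $P_t$ is a Hermitian form in $(Hx,x_1,x_2)$ plus a real multiple of $|Hx|$, because constants are multiples of $|x_1|^2$. So all the $P_t$ lie in one real space of dimension at most $10$. They also satisfy $|P_t|\le4$.

Write $F_t=(\phi+\xi_{\min})+(\xi^t-\xi_{\min})$. The second term is nonnegative, so the last component of the type gives $u/2\le F_t(\vartheta_s)\le2F_t(\vartheta_t)$ for all $s$. By \eqref{eq:chain} and \eqref{eq:adjacent},
\[
|P_t(\vartheta_t)|\ge\tfrac u4F_t(\vartheta_t)\ge u^2/8,\qquad|P_t(\vartheta_s)|=O(M^2\zeta)\,F_t(\vartheta_t)\quad\text{for }s<t.
\]
Consider the matrix $Q_{ts}=P_t(\vartheta_s)/P_t(\vartheta_t)$, for $3\le s,t\le D$. It has rank at most $10$ and unit diagonal. All its entries have modulus at most $32/u^2\le T$, and those with $s<t$ have modulus $O(M^2/G)\le G^{-1/2}$.

\emph{Step 4): A determinant bound.} Let $Q_s$ be column $s$ of $Q$, and let $A_t=I+G\sum_{3\le s<t}Q_sQ_s^\top$. The diagonal entry of $A_t$ with index $t$ is at most $D$. The Cauchy--Schwarz inequality gives $1=Q_{tt}^2\le D\,Q_t^\top A_t^{-1}Q_t$. Hence
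\[
\det A_{t+1}/\det A_t=1+G\,Q_t^\top A_t^{-1}Q_t\ge G/D\ge T^{\beta/2}.
\]
On the other hand, the rank bound gives $\det A_{D+1}\le(1+GD^2T^2)^{10}\le T^{30}$. Thus $D-2\le60/\beta$, which contradicts the choice of $D$.
\end{proof}

We can now analyze Algorithm 1. For a reward $f$ and a model $g$, let $\loss(\pi)=\max\{\OPT(f,g)-\pi f,\ \pi g,\ 0\}$. Let $\pi_t$ be the policy played in slot $t$.

\begin{lemma}\label{lem:align}
Let $f,g$ satisfy Assumptions~\ref{a:bound} and~\ref{a:slater}, and let $W\le T$. Suppose that whenever $\Align(W)$ draws $\theta$, the means of its two observations are within $2W^{-1/2}$ of $f(\theta)$ and $g(\theta)$. Then, with probability at least $1-T^{-3}$,
\[
|\hat U-\OPT(f,g)|\le\alpha(W),\qquad\loss(\hat\pi)\le\alpha(W),\qquad\sum_t\loss(\pi_t)\le\alpha(W)\,W .
\]
\end{lemma}

\begin{proof}
If $v>1/2$, then $\alpha(W)\ge1$ and there is nothing to prove. Otherwise, every accuracy that the routine requests is at least $v^3/G^4\ge4W^{-1/2}$. The bias of a measurement thus uses at most half of its accuracy. Its random error exceeds the other half with probability $e^{-\Omega(G)}\le T^{-10}$. This covers the averages in Step 3, which measure $p_i(g-\tilde g)(\theta_{(i)})$ to accuracy $w$. By the Chernoff bound, with the same failure probability, a measurement in Step 4 takes at most $2N(\zeta^3/G)/p_i$ slots. We assume that none of these failures occurs.

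\emph{Reward.} At the points of Step 1, $|f^2-\hat f^2|\le v^2/M^2$. By Cramer's rule and the choice of these points, $\|P\|_\infty\le\sum_j|P(\theta^j)|$ for every $P$ in the span. Hence $\|f-\hat f\|_\infty^2\le\|f^2-\hat f^2\|_\infty\le v^2$.

\emph{Number of rounds.} When Step 4 is reached, $(g-\tilde g)(\theta_{(i)})\ge4w/p_i>2u$. So $v\le u\le1/2$, and $(g-\tilde g)(\vartheta)\ge3u/2$ by the Lipschitz property. This gives $g(\vartheta)+\xi_{\min}\ge u$ and $\tilde g(\vartheta)\le y-u$. The model $\tilde g$ fits all earlier records of its notebook. By Lemma~\ref{lem:count}, applied to each level, a notebook receives at most $n_1=n_0\lceil\log_2T\rceil$ records. The total number of rounds is at most $Kn_1+1$, which is small.

\emph{Optimism.} By Lemma~\ref{lem:regular}, each base point drawn before the first failure is irregular for $g$ with conditional probability at most $p=12mM^2J^2/G$. The probability that $K$ of the first $Kn_1$ such points are irregular is at most $\binom{Kn_1}{K}p^K\le(en_1p)^K\le e^{-K}\le T^{-4}$. Outside this event, some notebook has only regular base points, and $g$ fits all its records by Lemma~\ref{lem:record}. An optimal two-atom policy for $(f,g)$ is then always a candidate in Step 2. Therefore $\pi\hat f\ge\OPT(f,g)-v$ and $\pi f\ge\OPT(f,g)-2v$ in every round.

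\emph{Cost.} If stage $w$ of Step 3 is reached, then $p_i(g-\tilde g)(\theta_{(i)})\le12w$ for both atoms. This is trivial for $w=1$, and otherwise it follows from passing stage $2w$. Since $\pi\tilde g\le0$, we have $\loss(\pi)\le24w$ during that stage. In Step 4, an atom of weight $p_i$ moves by at most $u$, and $p_iu\le2w$. The loss there is at most $26w$ per slot. Since $u^{-6}/p_i\le w^{-6}$, Step 4 lasts at most $4(m+1)M^2G^9w^{-6}$ slots.

Step 1 takes at most $G^2v^{-4}$ slots, and stage $w$ of Step 3 takes at most $2Gw^{-2}$. Altogether, Step 1 and all rounds take at most $G^{10}v^{-6}<W$ slots, and their total loss is at most $G^{10}v^{-5}\le vW$. So the routine finishes. Its final policy passed stage $v$, and hence $\loss(\hat\pi)\le12v$. By \eqref{eq:slater}, $|\hat U-\OPT(f,g)|\le13v/\tau$. The lemma follows because $13v/\tau\le\alpha(W)$.
\end{proof}

Call an interval $I$ of slots \emph{calm} if $\|f_t-f_s\|_\infty$ and $\|g_t-g_s\|_\infty$ are at most $|I|^{-1/2}$ for all $s,t\in I$.

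\begin{lemma}\label{lem:calm}
The horizon splits into $S_*\le\min\{S,\,1+(2T)^{1/3}B_\Delta^{2/3}\}$ calm intervals.
\end{lemma}

\begin{proof}
Stationary stretches are calm, which gives the first bound. For the second, choose maximal calm intervals $I_1,\dots,I_n$ from left to right. For $i<n$, the variation over $I_i$ and the next slot exceeds $(2|I_i|)^{-1/2}$. Summing and using convexity gives $B_\Delta\ge(n-1)^{3/2}(2T)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a partition as in Lemma~\ref{lem:calm}. For each of its intervals $I$, let $f_I$, $g_I$ and $\OPT_I$ refer to the first slot of $I$. Rounding to the codebook changes each mean by at most $\pi2^{-q}\le T^{-1/2}$. So Lemma~\ref{lem:align}, with $(f,g)=(f_I,g_I)$, applies to any run of length $W\le|I|$ that starts in $I$, for as long as it stays in $I$. If the run is cut short or leaves $I$, we imagine it continued with $f_I$ and $g_I$.

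In a phase $n$, put $e_I=\OPT_I-U_n$. If $e_I>4\alpha_n$, let $k(I)\le n$ be the least $k$ with $e_I>4\alpha_k$. Since $\alpha_0\ge1$, we have $k(I)\ge1$, and so $e_I\le5\alpha_{k(I)}$. Call a block of lane $k(I)$ \emph{critical} if its group of frames lies inside $I$. The critical blocks are determined when the phase starts.

By Lemma~\ref{lem:align}, standard concentration and a union bound, all of the following hold with probability at least $1-1/T$.
\begin{itemize}
\item The conclusions of Lemma~\ref{lem:align} hold for every run to which it applies.
\item Over any $h$ consecutive slots, the sums of $r_t-f_t(x_t)$, $r_t-\pi_tf_t$, $c_t-g_t(x_t)$ and $c_t-\pi_tg_t$ are $O(\sqrt{h\log T})$ in modulus.
\item In each phase $n$, lane $k$ has $O(2^{5(n-k)/6}\log T)$ active blocks.
\item In each phase $n$, one of the first $\lceil4\cdot2^{(n-k)/6}\log T\rceil$ critical blocks of lane $k$ is active, if there are that many.
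\end{itemize}

\emph{Step 1): There are at most $S_*$ epochs.} Suppose that the current epoch is in phase $n$ and has so far stayed in one interval $I$. Then $|I|\ge2^n$, so Lemma~\ref{lem:align} applies to all its runs. Both $|e_I|$ and the loss of the incumbent are at most $2\alpha_n$; for $n=0$ this is trivial. Every output in lane $k$ satisfies $\hat U\le\OPT_I+\alpha_k\le U_n+3\alpha_k$, so Test 1 does not fire.

The runs in lane $k$ have total loss $O(2^{5(n-k)/6}\log T)\,\alpha_k2^k=O(\alpha_n2^n\log T)$. The incumbent, the error $e_I$ and the drift each add $O(\alpha_n)$ per slot. With the noise, both sums in Test 2 are $O(L\alpha_n2^n\log T)$, which is less than $G\alpha_n2^n$. So Test 2 does not fire either. Every epoch but the last therefore contains slots on both sides of a boundary of the partition.

An epoch of length $E$ has $2^n\le E$ in each of its phases. By H\"older's inequality,
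\begin{equation}\label{eq:phases}
\sum_{\text{phases}}\alpha_n2^n\le3\Lambda,\qquad\text{where }\Lambda=\tau^{-1}G^3S_*^{1/6}T^{5/6}.
\end{equation}

\emph{Step 2): Improvements are noticed in time.} Fix a phase $n$, and let $h_I$ be the number of slots it actually plays in $I$. The intervals with $e_I\le4\alpha_n$ contribute at most $4L\alpha_n2^n$ to $\sum_Ih_Ie_I$. For any other interval, write $k=k(I)$, and let $j_I$ be the number of its critical blocks that are completed. Then $h_I\le L2^kj_I+\min\{h_I,2L2^k\}$, so
\[
h_Ie_I\le5L\alpha_k2^kj_I+10L\tau^{-1}G^3h_I^{5/6}.
\]
A completed active critical block returns $\hat U\ge\OPT_I-\alpha_k>U_n+3\alpha_k$, which ends the phase. Hence the $j_I$ with $k(I)=k$ sum to $O(2^{(n-k)/6}\log T)$. Also $\alpha_k2^k2^{(n-k)/6}\le\alpha_n2^n$. The first terms above therefore sum to $O(L^2\alpha_n2^n\log T)$ in each phase.

There are at most $LS_*$ phases, so at most $(L+1)S_*$ pairs of a phase and an interval intersect. By H\"older's inequality and \eqref{eq:phases},
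\begin{equation}\label{eq:missed}
\sum_{\text{phases}}\sum_Ih_Ie_I\le O(L^2\Lambda\log T).
\end{equation}

\emph{Step 3): Summation.} Each sum in Test 2 ends its phase at most one observation above the threshold, so it is at most $2G\alpha_n2^n$. By \eqref{eq:phases}, $V(T)\le6G\Lambda+O(\sqrt{T\log T})$. For the regret, write for $t\in I$ in phase $n$
\[
\OPT_t-f_t(x_t)=(\OPT_t-\OPT_I)+e_I+(U_n-r_t)+(r_t-f_t(x_t)).
\]
By \eqref{eq:slater}, the first term is at most $2\tau^{-1}|I|^{-1/2}$, and these terms sum to at most $2\tau^{-1}\sqrt{S_*T}\le\Lambda$. The second terms are bounded by \eqref{eq:missed}, the third by $6G\Lambda$, and the last by $O(\sqrt{T\log T})$. Thus $\max\{R(T),V(T)\}\le7G\Lambda$. Lemma~\ref{lem:calm} and $G^6=T^\delta$ complete the proof.
\end{proof}

\subsection{Proof of the Lower Bounds}

Notation is local to this subsection. We express gains and thresholds in units of $1/2$. All thresholds then equal $1$, channels may have $\ell_1$ norm up to $2$, and the noise variance is at least $1$. Each environment is drawn at random before play, so we may assume that the algorithm is deterministic.

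We use antennas $1,\dots,d+2$. All other antennas have zero gain, and all spare users have zero channels. Put $s=(x_{d+1}+x_{d+2})/2$ and let the reward be $f=|s|$. No function depends on the global phase of $x$, so we normalize it to make $s\in[0,1]$. There are $2d$ fixed users with signals $\frac45s\pm\frac35\ii x_k$, for $k\le d$. Their largest excess interference $\omega(x)$ satisfies
\begin{equation}\label{eq:wall}
(\omega+1)^2=s^2+\tfrac9{25}(1-s^2)+\tfrac{24}{25}s\kappa,\qquad\kappa=\max_{k\le d}|\mathrm{Im}\,x_k| .
\end{equation}
In particular, $\omega\ge s-1$.

Let $0<\epsilon\le1/100$. For a family $\mathcal L$ of linear forms in $x_1,\dots,x_d$, with real coefficients of $\ell_1$ norm at most $4$, add one user with signal $s+\epsilon\ell(x)$ for each $\ell\in\mathcal L$. Call the resulting model $g_{\mathcal L}$. For $z\in\{\pm1\}^d$, put $\Phi(z)=\max_{\ell\in\mathcal L}\ell(z)$. The \emph{well} of $z$ is the set of beams with $\omega<s-1+4\epsilon$ and $\mathrm{sign}\,\mathrm{Re}\,x_k=z_k$ for all $k\le d$.

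\begin{lemma}\label{lem:well}
Let $\eta=605\epsilon^3$.
\begin{enumerate}
\item[(i)] Outside the wells, $g_{\mathcal L}=\omega\ge s-1+4\epsilon$. In particular, Assumption~\ref{a:slater} holds with $\tau=1/5$ in the original units.
\item[(ii)] In the well of $z$, we have $\kappa\le11\epsilon$, and the piece of each form $\ell$ is within $5\epsilon\kappa^2\le\eta$ of $s-1+\epsilon\ell(z)$.
\item[(iii)] Suppose that $\Phi(z^*)\le0$ and that $\Phi(z)\ge\lambda$ for all $z\ne z^*$, where $2\eta/\epsilon\le\lambda\le1$. Then $\OPT=1$. The quantity $1-f+g_{\mathcal L}$ is nonnegative everywhere, and it is at least $\epsilon\lambda/2$ outside the well of $z^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\omega<s-1+4\epsilon$, the last two terms of \eqref{eq:wall} sum to at most $9\epsilon$. This gives $s^2\ge3/4$ and $\kappa\le11\epsilon$, so the beam lies in a well. All added pieces are at most $s-1+4\epsilon$, which proves the first claim of (i). At $s=0$ we have $g_{\mathcal L}=-2/5$, which proves the second.

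In the well of $z$, the real part of $s+\epsilon\ell(x)$ is at least $1/2$ and is within $4\epsilon\kappa^2$ of $s+\epsilon\ell(z)$. The imaginary part has modulus at most $4\epsilon\kappa$, so it adds at most $16\epsilon^2\kappa^2$ to the modulus. This proves (ii).

For (iii), the beam $(z^*,1,1)$ has $f=1$ and $g_{\mathcal L}=0$. The remaining claims follow from $g_{\mathcal L}\ge\omega\ge s-1$, (i) and (ii).
\end{proof}

In the setting of (iii), $R(T)+V(T)\ge\sum_t(1-f+g_t)(x_t)$. It is therefore enough to show that the learner is unlikely to enter the well of $z^*$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (c)]
Let $d=\lceil\log_2(4T)\rceil$. For $\sigma\in\{\pm1\}^d$, let $g_\sigma$ be the model with forms $-\sigma_kx_k$, $k\le d$. Lemma~\ref{lem:well}(iii) applies with $z^*=\sigma$ and $\lambda=1$. Let $g_0$ be the comparison function built from all forms $\pm x_k$. By Lemma~\ref{lem:well}, $|g_\sigma-g_0|\le2\eta$ outside the well of $\sigma$.

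For (a), take $S_0$ stretches of $n=\lfloor T/S_0\rfloor$ slots, each with an independent uniform $\sigma$, and keep the last model in any remaining slots. Set $\epsilon=n^{-1/6}/100$. Fix a stretch and condition on the past. Under $g_0$, the learner enters the well of $\sigma$ during the stretch with probability at most $n2^{-d}\le1/4$, on average over $\sigma$.

Replacing $g_\sigma$ by $g_0$ inside that well does not change the probability of entering it. After this replacement, the Kullback--Leibler divergence from the experiment with $g_0$ is at most $n(2\eta)^2/2\le1/8$. By Pinsker's inequality, the true probability of entering is at most $1/2$. Each stretch therefore contributes at least $n\epsilon/4$ in expectation. The total is at least $T\epsilon/8$, which proves (a).

For (c), use one stretch and $\epsilon=2^{-q}/100$. When $s\ne0$, the normalized phases are multiples of $\pi2^{-q}$. So $\kappa$ is either zero or at least $\sin(\pi2^{-q})\ge2^{1-q}>11\epsilon$. Every codebook beam in a well thus has $\kappa=0$, and $g_\sigma=g_0$ on the codebook outside the well of $\sigma$. The same argument gives $\E[R(T)+V(T)]\ge T\epsilon/4$.
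\end{proof}

In this instance, the learner can discover $\sigma$ after about $\eta^{-2}$ slots from the curvature in the other wells. For part (b), we cover that curvature by users whose interference is higher by only $O(\eta)$. They encode random parity checks of $\sigma$, and they are replaced before the learner can read them.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Set
\[
k_0=\lceil3\log_2T\rceil+12,\quad n=2k_0,\quad\gamma=\frac1{5n^2},\quad\epsilon=\frac{(B/T)^{1/9}}{200n},\quad\lambda=\gamma-\frac{2\eta}\epsilon .
\]
Then $\eta\le\epsilon\gamma/8$ and $\lambda\ge3\gamma/4$.

\emph{Step 1): The instance.} Index the $d$ antennas by the pairs $0\le i\le k\le n$. For $v\in\{\pm1\}^n$, put $v_0=1$ and $z(v)_{ik}=v_iv_k$. Call these sign vectors \emph{valid}, and call the well of $z(v)$ the well of $v$. We regard a polynomial of degree at most two in $v$ as a linear form, by replacing $1$, $v_i$ and $v_iv_k$ with $z_{00}$, $z_{0i}$ and $z_{ik}$. There are three kinds of forms.
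\begin{itemize}
\item \emph{Guards:} $-2z_{00}$, and $a_1z_{0i}+a_2z_{0k}+a_3z_{ik}-z_{00}$ for all $i\le k$ and all signs with $a_1a_2a_3=-1$. A vector $z$ is valid exactly when $z_{0i}z_{0k}z_{ik}=1$ for all $i\le k$. So all guards are at most $0$ at a valid vector, and some guard equals $2$ at each invalid one.
\item \emph{Anchors:} $-\lambda\sigma_iv_i$ for $1\le i\le n$, where $\sigma\in\{\pm1\}^n$ is uniform and fixed for the whole horizon.
\item \emph{Masks:} Let $Z=(E_j,y_j)_{j\le k_0}$ be a list of sets $E_j\subseteq\{1,\dots,n\}$ and signs $y_j$. The sum $\sum_{i\in E_j}v_i$ determines the product $\prod_{i\in E_j}v_i$. For each $j$, and each value $a$ of the sum for which the product is $-y_j$, include $\gamma\big(1-(\sum_{i\in E_j}v_i-a)^2\big)$.
\end{itemize}
Anchors and masks have $\ell_1$ norm at most $1$. The construction uses $O(n^2)$ antennas and users. Let
\[
\mathcal A(Z)=\Big\{v:\ \prod_{i\in E_j}v_i=y_j\text{ for all }j\Big\}.
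\]
At $z(v)$, all masks are at most $0$ if $v\in\mathcal A(Z)$, and otherwise the largest equals $\gamma$.

Let $\nu_0$ be the uniform law of $Z$, and let $\nu_\sigma$ be $\nu_0$ conditioned on $\sigma\in\mathcal A(Z)$. Divide time into periods of $\lfloor\eta^{-2}\rfloor$ slots, the last possibly shorter. In each period, draw a fresh $Z$ from $\nu_\sigma$. Lemma~\ref{lem:well}(iii) then applies in every slot, with $z^*=z(\sigma)$.

\emph{Step 2): The variation.} Let $g^-$ be the model without masks. Outside the wells the masks have no effect, and in invalid wells a guard dominates them. In the well of $\sigma$, $g^-\ge s-1$ and the mask pieces are at most $s-1+\eta$. In every other valid well, an anchor gives $g^-\ge s-1+\epsilon\gamma-3\eta$, and the mask pieces are at most $s-1+\epsilon\gamma+\eta$. So $g^-\le g_t\le g^-+4\eta$ everywhere. There are at most $2\eta^2T$ changes, and hence $B_\Delta\le8\eta^3T\le B$.

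\emph{Step 3): The anchors are invisible.} Consider the well of some $v\notin\mathcal A(Z)$. There, one mask piece is at least $s-1+\epsilon\gamma-\eta=s-1+\epsilon\lambda+\eta$, so it dominates all anchors. In invalid wells a guard dominates them. Thus, outside the wells of $\mathcal A(Z)$, the interference equals the model $g_Z$ built from the guards and masks alone.

Let $g_0$ be built from the guards and the form $\gamma z_{00}$. For any $Z$, define $\bar g_Z$ to be $g_0$ in the wells of $\mathcal A(Z)$ and $g_Z$ elsewhere. By Lemma~\ref{lem:well}, $\|\bar g_Z-g_0\|_\infty\le2\eta$. Call a period a \emph{hit} if the learner enters a well of $\mathcal A(Z)$ during it. Replacing the interference by $\bar g_Z$ does not change the probability that some period is a hit. We make this replacement. The observations now depend on $\sigma$ only through the lists $Z$.

\emph{Step 4): One period reveals almost nothing.} Condition on the earlier periods. Let $\E_0$ denote expectation over the observations $o$ of the current period under $g_0$, and let $\mathsf L_Z(o)$ be the likelihood ratio of $\bar g_Z$ to $g_0$. There are at most $\eta^{-2}$ slots, each with a Gaussian mean shift of at most $2\eta$. Conditioning slot by slot gives $\E_0\mathsf L_Z^2\le e^4$.

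Under $\nu_0$, the events $\{\sigma\in\mathcal A(Z)\}$ have probability $2^{-k_0}$ and are pairwise independent. The functions $D_\sigma=d\nu_\sigma/d\nu_0-1$ are therefore orthogonal in $L^2(\nu_0)$, with squared norm at most $2^{k_0}$. By Bessel's inequality, every function $\psi$ of $Z$ satisfies
\begin{equation}\label{eq:bessel}
2^{-n}\sum_\sigma\big(\E_{\nu_\sigma}\psi-\E_{\nu_0}\psi\big)^2\le2^{-k_0}\,\E_{\nu_0}\psi^2 .
\end{equation}
Let $\chi(Z,o)\in\{0,1\}$ indicate a hit. When $Z$ has law $\nu$, the pair $(o,\chi)$ has density $\E_\nu[\mathsf L_Z(o)\ind\{\chi(Z,o)=\iota\}]$ at $(o,\iota)$, relative to the law under $g_0$ and counting measure. Apply \eqref{eq:bessel} to this integrand for each $(o,\iota)$, and then use the Cauchy--Schwarz inequality. The total variation distance between the laws of $(o,\chi)$ under $\nu_\sigma$ and $\nu_0$ is at most $e^22^{-k_0/2}$, on average over $\sigma$.

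\emph{Step 5): Hits are unlikely.} Consider the reference experiment in which every $Z$ is drawn from $\nu_0$. It does not depend on $\sigma$. Under $\E_{\nu_0}\E_0$ the list $Z$ is independent of the beams, so a hit has probability at most $T2^{-k_0}$. By the Cauchy--Schwarz inequality, a period of the reference experiment is a hit with conditional probability
\[
\E_{\nu_0}\E_0[\mathsf L_Z\chi]\le e^2\sqrt T\,2^{-k_0/2}.
\]
The total variation distance between two sequential experiments is at most the sum of the one-period distances, averaged over histories from the reference experiment. There are at most $T$ periods. By Step 4, the probability of any hit in the actual experiment is at most $e^2T(1+\sqrt T)2^{-k_0/2}\le1/2$.

Without a hit, the learner never enters the well of $\sigma$. Lemma~\ref{lem:well}(iii) gives $\E[R(T)+V(T)]\ge T\epsilon\lambda/4$, which is of order $B^{1/9}T^{8/9}/\log^3T$.
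\end{proof}

\section{Conclusion}

We studied interference-constrained analog beam alignment directly in its physical model. With fine phase shifters, the problem can be learned with polynomial dependence on the numbers of antennas and users, and without knowledge of the channel variation. The optimal rates are $S^{1/6}T^{5/6}$ and $T^{5/6}+B_\Delta^{1/9}T^{8/9}$, up to subpolynomial factors. Three questions remain open. The first is whether the factor $T^\delta$ can be reduced to a power of $\log T$. The second is which conditions on the paths permit a computationally efficient algorithm. The third is the optimal rate when drift is measured on the channel vectors in $\ell_1$ norm. Theorem~\ref{thm:upper} applies to that measure, which dominates $B_\Delta$, but the instance in Theorem~\ref{thm:lower}(b) does not have small variation in that sense.

\end{document}
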